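# The Computational Price of Resisting a Small Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A pay-as-bid transaction fee mechanism resists every miner-user collusion, provided that it builds an optimal block. When transactions compete for parts of the blockchain's state, this is NP-hard. We determine how well a deterministic, polynomial-time, collusion-resistant mechanism can approximate it. Suppose that each transaction touches $s\ge3$ of $m$ keys, and that a block may use each key at most $B$ times, for constants $s$ and $B$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the best welfare ratio of such a mechanism that resists the miner and two users is $m^{1-1/(s-1)}$, up to a factor $m^{\varepsilon}$ for any $\varepsilon>0$. The exponent does not depend on $B$, although without incentives the ratio tends to $1$ as $B$ grows. The loss already occurs on random mempools that contain no conflicts. The lower bound assumes neither truthfulness, anonymity nor a tie-breaking rule. It only uses collusions that change a single bid and can be found from the mempool in polynomial time.

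## 1 Introduction

A transaction fee mechanism (TFM) decides which pending transactions enter a block, what they pay, and how much of the payment reaches the miner. Since the miner can make side deals with users, collusion-resistance is a basic design goal [Rou21]. Chung and Shi [CS23] call a mechanism *$c$-side-contract-proof* ($c$-SCP) if the miner and at most $c$ users cannot gain by deviating together. It is *SCP* if this holds for all $c$.

The familiar impossibility theorems for TFMs combine collusion-resistance with truthfulness for users. Collusion-resistance alone appears to be free: confirm the most valuable block, and let every transaction pay its bid. This is efficient when the block consists of identical slots. Under parallel execution, however, transactions that write to the same storage key must run one after another. A limit on execution time therefore caps the use of each key, and finding the most valuable block is NP-hard.

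There are three natural ways to try to live with this. A designer could guard only against small coalitions. She could guard only against collusions that are easy to compute. Or she could make the cap generous, so that nearly optimal blocks are easy to find. Gafni [Gaf25] addresses the first in the identical-slots model, by reducing arbitrary collusions against deterministic mechanisms to collusions with two users, under a tie-breaking assumption. That paper points to computation as a remaining obstacle for colluders, and asks about SCP in other mechanism design settings. This leads to the following question.

> **Question:** How much of the block must a polynomial-time mechanism give up in order to resist small, easily computed collusions?

For deterministic mechanisms, the answer is almost all of it, even if all three relaxations are granted together. Let each transaction touch $s$ of $m$ keys, and let $B$ be the cap. The *throughput* of a mechanism is the expected number of transactions it confirms from a random mempool of $\lfloor m/s\rfloor$ transactions that share no keys. All of these would fit in one block.

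> **Main result** (Theorems 3.8 and 3.9). Fix $s\ge3$, $B\ge1$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no deterministic polynomial-time $2$-SCP mechanism has throughput at least $m^{1/(s-1)+\varepsilon}$ for all large $m$. There is a deterministic polynomial-time SCP mechanism with welfare ratio $O(m^{1-1/(s-1)})$, and hence throughput $\Omega(m^{1/(s-1)})$.

With three keys per transaction, for example, only about $\sqrt m$ of $m/3$ non-conflicting transactions can be confirmed, however large the constant $B$ is. The lower bound holds even if the miner never drops or invents bids, only one user changes her bid, and bids are polynomially bounded integers.

When the miner is passive in this sense, the second user accounts for the entire polynomial loss. The greedy mechanism with critical-bid payments [LOS02], all of them burned, is truthful and resists a passive miner together with one user. It has ratio $s$, and it confirms every transaction of a conflict-free mempool.

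### 1.1 Related Work

#### 1.1.1 Collusion in TFMs

Roughgarden [Rou21] introduced OCA-proofness, and Chung and Shi [CS23] introduced SCP. The impossibility results of [CS23, CRS24, GY24] require user truthfulness and place no limit on computation. Ours requires efficient computation and does not require truthfulness.

Our starting point is [Gaf25]. We take from it the idea of a collusion with one user who moves and another who benefits. Lemmas 3.1 and 3.2 are a quantitative counterpart of its reduction, and are proved from scratch. Fee design for parallel execution is studied in [ACHW25, WYZN26], with a focus on how to charge for the resources used.

#### 1.1.2 Maximal-in-Range Mechanisms

A maximal-in-range mechanism optimizes exactly over a fixed set of outcomes [NR07]. The method of proving such optimization hard by finding a shattered structure in the range is due to [PSS08, B+10], and is developed in [DSS15, QW24].

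The closest result is by Daniely, Schapira and Shahaf [DSS15]. They prove $m^{1-\varepsilon}$ hardness for maximal-in-range mechanisms with single-minded bidders whose bundles have unbounded size. Under the Unique Games Conjecture, they extend this to a constant number of copies of each item. That extension rests on the hardness of distinguishing instances with a large disjoint packing from instances with no equally large packing that uses the extra copies.

For bundles of constant size $s$ and $B$ large compared with $s$, this distinguishing problem is easy. LP rounding finds a valid block at least as valuable as every conflict-free one [KLS12]. So the hardness has to be extracted from the mechanism's own range, and doing so is our main technical contribution.

### 1.2 An Overview of Our Proof

We first show that a mechanism with no small collusion computes, up to a small error, the maximum over blocks of total bid minus a fixed cost. High throughput implies that many blocks are cheap. A shattering argument then finds many copies of a three-dimensional matching gadget, all of whose conflict-free solutions are cheap.

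We run the mechanism on these gadgets. If it solves the matching problem, we are done. It may instead use its spare capacity to reach the target value on a negative instance. Two observations let us turn this against it.

(i) The gadgets can be placed in very many ways. If the mechanism errs on every placement, then a counting argument shows that there are very many cheap blocks with overlapping transactions.

(ii) We can force one transaction of each overlapping pair into the block by giving it a very high bid. The remaining transactions still form a large family, and their keys now have less spare capacity.

We then repeat the argument on the new family. Capacity runs out after a constant number of rounds, so in some round the mechanism solves the matching problem. To avoid losing in the exponent, we start from a family that is as rich as possible. This bounds the number of choices for the forced transactions in (ii).

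## 2 Model and Preliminaries

Throughout, $s\ge3$ and $B\ge1$ are constants, and the number of keys $m$ is large. Each user has a private value and a public *footprint*, which is a set of $s$ keys. For a set $S$ of users, $\mathrm{load}_S(k)$ is the number of their footprints that contain key $k$. The set is *valid* if every load is at most $B$. Adding further validity rules, such as a gas limit, does not affect our lower bound.

For the lower bound, one user per footprint suffices, so we identify users with footprints. There are $n=\binom ms\le m^s/6$ users, and an absent user has value and bid $0$. Values and bids lie in $\{0,\dots,H\}$, in an arbitrary unit of money. We write $v(S)=\sum_{i\in S}v_i$, and $1_S$ for the indicator vector of $S$.

### 2.1 Transaction Fee Mechanisms

**Definition 2.1 (TFM).** A deterministic TFM maps a bid vector $b$ to the indicator $a(b)$ of a valid set of confirmed users, payments $0\le p_i(b)\le b_ia_i(b)$, and a total burn $0\le\beta(b)\le\sum_ip_i(b)$. The miner's utility is $u_{miner}(b)=\sum_ip_i(b)-\beta(b)$. User $i$'s utility is $v_ia_i(b)-p_i(b)$. The TFM is *efficient* if it is computed by circuits of size polynomial in $m$.

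Let $u_i(v)$ be user $i$'s utility when everyone bids their value. The joint utility is
$$W(v)=u_{miner}(v)+\sum_iu_i(v)=v\cdot a(v)-\beta(v).$$
In particular,
$$W(0)=0\qquad\text{and}\qquad W(v)\le v\cdot a(v).\tag{1}$$

**Definition 2.2 ($c$-SCP).** A TFM is $c$-SCP if, at every value profile, no coalition of the miner and at most $c$ users can raise its total utility by changing its members' bids. An *active* miner may also drop bids and add fake ones. A *passive* miner may not.

**Definition 2.3 (Small Collusion).** A *small collusion* at a profile $v$ consists of users $i,j$, possibly equal, and a bid $b_i$. Replacing $v_i$ by $b_i$ must raise the total utility of the miner and $\{i,j\}$ by more than $1$.

A $2$-SCP mechanism has no small collusion, under either miner model.

**Definition 2.4 (Throughput).** Let $N=\lfloor m/s\rfloor$ and $V=m^{2s+1}$. Choose a uniformly random set $M$ of $N$ pairwise disjoint footprints. Give these users independent uniform values in $\{1,\dots,V\}$, and give all others value $0$. The *throughput* is the expected number of confirmed users of $M$.

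A mechanism has *ratio* $\alpha$ if the confirmed value is always at least $1/\alpha$ times that of the best valid set. Such a mechanism has throughput at least $N/(2\alpha)$.

We reduce from *three-dimensional matching* (3DM), which is NP-complete [Kar72]. An instance of order $r$ is a set $I\subseteq[r]^3$. It is positive if it contains $r$ triples, no two of which agree in any coordinate. We often use the estimates $t!\ge(t/3)^t$ and $\sum_{i\le y}\binom xi\le(3x/y)^y$ for $1\le y\le x$.

## 3 Efficient deterministic 2-SCP mechanisms have throughput exponent $1/(s-1)$, unless NP ⊆ P/poly

### 3.1 From Collusion to Optimization

In this subsection, the mechanism is deterministic and has no small collusion.

**Lemma 3.1 (Changing One Bid).** For every user $i$, profile $v_{-i}$ and bids $y,y'$,
$$W(y',v_{-i})\ \ge\ W(y,v_{-i})+(y'-y)\,a_i(y,v_{-i})-7n.\tag{2}$$

*Proof.* Fix $v_{-i}$ and omit it from the notation. Let $j\ne i$. Let $F$ be either $u_{miner}+u_i$ or $u_{miner}+u_i+u_j$. When $i$ has value $y'$, bidding $y$ is not a small collusion, so
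$$F(y')\ge F(y)+(y'-y)a_i(y)-1.\tag{3}$$
Apply (3) to both choices of $F$, in both directions, and subtract. This gives
$$|u_j(y')-u_j(y)|\le|y'-y|\cdot|a_i(y')-a_i(y)|+2.$$
So $u_j$ changes by at most $2$ between bids with the same confirmation status, and by at most $3$ between consecutive bids.

If $a_i(y)\ne a_i(y')$, then some two consecutive bids have these two statuses. Passing through them shows that $|u_j(y')-u_j(y)|\le7$ in all cases. Add these bounds, over all $j\ne i$, to (3) for $F=u_{miner}+u_i$. ∎

Put $\Delta=7n^2$.

**Lemma 3.2 (No Small Collusion $\Rightarrow$ Optimization).** There is a nonnegative function $\mathrm{cost}$ on sets of users, nondecreasing under inclusion, with $\mathrm{cost}(\emptyset)=0$, such that:

- every set of cost less than $H$ is valid;
- the function $W^*(v)=\max_S\,(v(S)-\mathrm{cost}(S))$ satisfies $|W(v)-W^*(v)|\le\Delta$ for all $v$.

*Proof.* Let $c_0(S)=H|S|-W(H1_S)$. By (1), we have $c_0\ge0$ and $c_0(\emptyset)=0$. Also $c_0(S)\ge H$ if $S$ is invalid, since some user of $S$ is then unconfirmed.

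Fix $S$, and move from $H1_S$ to $v$ one coordinate at a time. By (2),
$$W(v)\ge W(H1_S)-\sum_{i\in S}(H-v_i)-\Delta=v(S)-c_0(S)-\Delta.$$

Conversely, start from $v$ and visit each user once. Raise her bid to $H$ if she is currently confirmed, and otherwise lower it to $0$. The process ends at some $H1_S$, and (2) gives
$$W(H1_S)\ge W(v)+\sum_{i\in S}(H-v_i)-\Delta.$$
That is, $W(v)\le v(S)-c_0(S)+\Delta$.

Finally, let $\mathrm{cost}(S)=\min_{S'\supseteq S}c_0(S')$. This leaves the maximum unchanged because $v\ge0$. The first property is preserved because supersets of invalid sets are invalid. ∎

A *tiling* of a set $K$ of $st$ keys is an ordered sequence of $t$ disjoint footprints that cover $K$. Its cost is the cost of the set of these users. Define
$$\lambda^*(L)=\max_{t\ge1,\ |K|=st}\ \frac{\big(\text{number of tilings of }K\text{ of cost at most }L\big)^{1/t}}{t^2}.$$
The normalization comes from graphs: $2t$ vertices have $\Theta(t^2)^t$ ordered perfect matchings, and optimizing over those is easy. The function $\lambda^*$ is nondecreasing. It is less than $m^s$, since $K$ has at most $t^{st}$ tilings.

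**Lemma 3.3 (Throughput $\Rightarrow$ Many Cheap Blocks).** Fix $\varepsilon>0$ and let $H\ge V$. If $m$ is large and the throughput is at least $m^{1/(s-1)+\varepsilon}$, then $\lambda^*(mV)\ge m^\varepsilon$.

*Proof.* Draw $M$ and $v$ as in Definition 2.4. Let $S$ attain $W^*(v)$. Since cost is nondecreasing, we may take $S\subseteq M$. Since $W^*\ge0$, we have $\mathrm{cost}(S)\le v(S)\le mV$.

Let $\gamma=3\Delta+1\le m^{2s}$. Suppose that $v_i>\gamma$, and that $i$ is confirmed when her bid is lowered by $\gamma$. By (2) and Lemma 3.2, this lowering reduces $W^*$ by at least $\gamma-7n-2\Delta>0$. Hence $i\in S$. As $v_i$ is uniform, for every $M$ and $i\in M$ we get
$$\Pr[i\in S\mid M]\ge\Pr[a_i(v)=1\mid M]-\gamma/V.$$
Since $N\gamma/V\le1$, it follows that $\mathbb E|S|\ge t$ for $t=\lfloor m^{1/(s-1)+\varepsilon}\rfloor-1$. As $|S|\le N$, we get $\Pr[|S|\ge t]\ge1/N$.

Now choose a random sequence of $t$ distinct members of $M$. Its cost is at most $mV$ with probability at least
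$$\frac1{N\binom Nt}\ \ge\ \Big(\frac t{2m}\Big)^t.$$
Conditioned on its union $K$, this sequence is a uniformly random tiling of $K$. There are at least $(t!)^s\ge(t/3)^{st}$ such tilings. Taking the best $K$ gives $\lambda^*(mV)\ge t^{s-1}/(2\cdot3^sm)\ge m^\varepsilon$. ∎

### 3.2 Two Combinatorial Tools

Let $\eta>0$ be a constant, to be chosen later, and set
$$q=\lceil m^\eta\rceil,\qquad r=\lfloor q^{1/10}\rfloor,\qquad f=q^{1/3},\qquad z=\lceil\log_2m\rceil.$$
From now on, constants hidden in $O(\cdot)$ depend only on $s$ and $B$. How large $m$ must be may also depend on $\eta$. Both lemmas below are proved in the appendix.

Let $\mathcal R$ be a set of maps from a finite set $K$ to a finite alphabet. A *pattern* consists of a set $Z\subseteq K$ and, for each $k\in Z$, a set of $q+1$ symbols called its *list*. The set $\mathcal R$ *shatters* the pattern if every choice of one symbol from each list extends to a member of $\mathcal R$. This notion is from [DSS15]. We need a version of their bound that counts shattered patterns, in the manner of Pajor [Paj85].

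**Lemma 3.4 (Many Shattered Patterns).** $\mathcal R$ shatters at least $|\mathcal R|/q^{|K|}$ patterns.

A *gadget* is a hypergraph $\mathcal G$ with a target $\ell\ge1$ and a distinguished edge for each triple in $[r]^3$. For $I\subseteq[r]^3$, let $\mathcal G_I$ be obtained by deleting the distinguished edges of the triples outside $I$. We require that $\mathcal G_I$ has $\ell$ pairwise disjoint edges if and only if $I$ is a positive 3DM instance.

**Lemma 3.5 (Finding a Gadget).** Let $m$ be large. Let $\mathcal H$ be a hypergraph, possibly with repeated edges, on a nonempty set $Z$ of at most $m$ vertices. Suppose that every edge has between $3$ and $s$ vertices, every pair of vertices lies in at most $z$ edges, and there are at least $\sqrt q\,|Z|$ edges. Then $\mathcal H$ contains a gadget with at most $f$ vertices and at most $f$ edges.

### 3.3 Using Up the Spare Capacity

Fix a set $S_0$ of *pinned* users and a set $K$ of keys. A *core* is a nonempty subset of $K$ of size at most $s$. Its *room* is
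$$\mathrm{room}(F)=\sum_{k\in F}\big(B-\mathrm{load}_{S_0}(k)\big).$$

A *$(\nu,L)$-realization* of a sequence of cores assigns $\nu$ users to each core, subject to three conditions:

- each assigned user contains her core and is contained in $K$;
- all assigned users are distinct and lie outside $S_0$;
- the assigned users together with $S_0$ have cost at most $L$.

**Definition 3.6 (Stage).** A *stage* of type $(\rho,\nu)$, budget $L<H$ and surplus $\lambda>0$ consists of a set $S_0$, an integer $t\ge1$, a set $K$ of at most $sBt$ keys, and a family $\mathcal R$ with
$$|\mathcal R|\ge(\lambda t^2)^t.$$
Every member of $\mathcal R$ is a sequence of $t$ pairwise disjoint cores, each of room at most $\rho$, that has a $(\nu,L)$-realization. Here $\rho$ and $\nu\ge1$ are integers.

Sets of cost at most $L$ are valid. So in every stage $\nu\le B$ and $\rho\ge1$. Also $S_0$ is valid, so removing keys from a core cannot increase its room.

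**Lemma 3.7 (Hardness or Progress).** There is a constant $C_0$, depending only on $s$ and $B$, such that the following holds for large $m$. Suppose there is a stage of type $(\rho,\nu)$, budget $L\ge\Delta$ and surplus $\lambda$. Let $L'=m^sL$, and suppose that for some $\lambda_0$,
$$L'<H,\qquad q^{C_0}\le\lambda\le\lambda_0,\qquad\lambda^*(L')\le q\lambda_0.$$
Then at least one of the following holds.

(i) 3DM of order $r$ is decided by a circuit made of one copy of the mechanism and polynomially many further gates.

(ii) There is a stage of type $(\rho,\nu+1)$ or $(\rho-1,1)$, with budget $L'$ and surplus $\lambda^2/(\lambda_0q^{C_0})$.

*Proof.* Assume that (i) fails. Call the positions $e\in[t]$ *slots*. View a member of $\mathcal R$ as a map $K\to[t]\cup\{\bot\}$ that sends each key to the slot of its core, or to $\bot$ if it has none. Counting such maps gives $\lambda\le(t+1)^{sB}$. Taking $C_0\ge4sB$ therefore ensures $t\ge q^3$. Put $t'=\lfloor t/q^2\rfloor$.

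We define two ways of using spare capacity. In both, all cores must have room at most $\rho$.

- A *stack* is a sequence of $t'$ pairwise disjoint cores that has a $(\nu+1,L')$-realization.
- A *clash* is a sequence of $t'$ pairs of cores $(F_e,F'_e)$ with $F_e\cap F'_e\ne\emptyset$. It must have a $(1,L')$-realization, by users $T_e\supseteq F_e$ and $T'_e\supseteq F'_e$, in which the $t'$ sets $T_e\cup T'_e$ are pairwise disjoint.

Both notions are invariant under reordering. We will show that there are many stacks or many clashes.

**Step 1: Traces.** Consider a pattern on $Z\subseteq K$ that is shattered by $\mathcal R$. The *trace* $Z_e$ of slot $e$ is the set of keys whose list contains $e$. Shattering gives the following property.

> (P) If some slots $e$ are given pairwise disjoint subsets of their traces, then a single member of $\mathcal R$ has, for each such $e$, a core in slot $e$ that contains the given subset.

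In particular, every trace has size at most $s$ and room at most $\rho$. Each key of $Z$ lies in $q$ traces if its list contains $\bot$, and in $q+1$ traces otherwise. Hence the traces determine the pattern, and $|Z|\le st/q$.

Let $\Gamma$ be the graph of pairs of keys that lie together in more than $z$ traces. It has at most $s^2t/z$ edges, and maximum degree at most $s(q+1)$. For each slot, choose a maximal $\Gamma$-independent subset $G_e\subseteq Z_e$, called its *reduced trace*.

Every pair of keys lies in at most $z$ reduced traces. Moreover, every key of $Z_e\setminus G_e$ has a $\Gamma$-neighbor in $G_e$. So, given $\Gamma$ and $G_e$, there are only $q^{O(1)}$ possibilities for $Z_e$. Call a slot *wide* if $|G_e|\ge3$.

**Step 2: Any $t/z$ or more wide slots include $t'$ slots whose reduced traces form a stack, or $2t'$ slots whose reduced traces form a clash.**

We first find $g=\lfloor t/q^{3/2}\rfloor$ key-disjoint gadgets among the given reduced traces, one at a time. The gadgets found so far meet at most $gf(q+1)\le t/(2z)$ reduced traces. So at least $t/(2z)\ge\sqrt q\,|Z|$ of the given reduced traces avoid them, and Lemma 3.5 supplies the next gadget.

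Let the targets of the gadgets be $\ell_1,\dots,\ell_g$. Put
$$h=\nu(\ell_1+\dots+\ell_g),\qquad D=L+2\Delta+1,\qquad A=(n+1)D.$$
Since $D\le4L$, we have $A\le L'<H$.

Given a 3DM instance $I$, consider the following test. Let $E$ be the set of users outside $S_0$ that are contained in $K$ and contain an edge of one of the $g$ hypergraphs $\mathcal G_I$. Run the mechanism on $v=A1_{S_0}+D1_E$, and accept if
$$W(v)\ge A|S_0|+Dh-L-\Delta.$$
The gadgets, the sets $S_0$ and $K$, and the threshold do not depend on $I$. So the test is a circuit of the kind described in (i).

Suppose $I$ is positive. Choose $\ell_x$ disjoint edges in the $x$-th hypergraph $\mathcal G_I$, for each $x$. By (P), the chosen edges lie in distinct cores of one member of $\mathcal R$. Its realization contains $h$ users of $E$ whose union with $S_0$ costs at most $L$. By Lemma 3.2, the test accepts.

Since (i) fails, the test must also accept some negative instance. For this instance, let $X\subseteq S_0\cup E$ attain $W^*(v)$. Then
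$$v(X)-\mathrm{cost}(X)\ \ge\ A|S_0|+Dh-L-2\Delta\ >\ A|S_0|+D(h-1).$$
Because $A>nD$, this forces $S_0\subseteq X$. It then forces $|X\cap E|\ge h$ and $\mathrm{cost}(X)<nD<L'$. In particular, $X$ is valid.

Assign each user of $X\cap E$ to one edge that she contains, in one of the hypergraphs $\mathcal G_I$. By validity, an edge receives at most $B$ users. Call a gadget *overfull* if one of its edges receives more than $\nu$ users, or two intersecting edges both receive users.

Since $I$ is negative, the $x$-th gadget receives at most $\nu(\ell_x-1)$ users unless it is overfull. An overfull gadget receives at most $Bf$ users. If $y$ gadgets are overfull, then $h\le h-\nu g+yBf$. For large $m$, this gives
$$y\ \ge\ \frac g{Bf}\ \ge\ (2sB+2)\,t'.$$

If $t'$ gadgets have an edge with more than $\nu$ users, these edges form a stack. Otherwise, at least $(2sB+1)t'$ gadgets have two intersecting edges that both receive users. In each of them, choose one user from each of the two edges. As $X$ is valid, each chosen pair of users shares keys with at most $2sB$ other pairs. So we can greedily select $t'$ key-disjoint pairs, and their edges form a clash.

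**Step 3: There are many stacks or many clashes.** Let $\Lambda=\lambda t^2/q^{C_1}$, for a constant $C_1$ chosen below. We will take $C_0\ge C_1$, so that $\Lambda\ge t^2$. Suppose that there are at most $\Lambda^{t'}$ stacks and at most $(\Lambda^2/t)^{t'}$ clashes.

Given a shattered pattern, apply Step 2 repeatedly. In each round, remove the slots of the stack or clash that was found. Stop when fewer than $t/z$ wide slots remain. The pattern is determined by the following data.

1. The graph $\Gamma$. There are at most $(m^2)^{s^2t/z}=2^{O(t)}$ choices.
2. The number of rounds, the kind of each round, and which remaining slots are wide. There are $2^{O(t)}$ choices.
3. For each stack round, its set of slots, and the stack listed in slot order. There are at most $\binom t{t'}\Lambda^{t'}\le(q^3\Lambda)^{t'}$ choices.
4. For each clash round, the set of slots of the first cores, the partner slot of each, and the clash listed in order of first slots. There are at most $\binom t{t'}t^{t'}(\Lambda^2/t)^{t'}\le(q^3\Lambda)^{2t'}$ choices.
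5. The reduced traces of the remaining wide slots. There are at most $(m^s)^{t/z}=2^{O(t)}$ choices.
6. The reduced trace of each slot that is not wide. There are at most $(|K|+1)^2\le q\Lambda$ choices per slot.
7. Each trace, given $\Gamma$ and its reduced trace. There are $q^{O(1)}$ choices per slot.

Each slot is counted at most once across items 3, 4 and 6. So at most $(q^{O(1)}\Lambda)^t$ patterns are shattered. By Lemma 3.4 and $|K|\le sBt$, we get $|\mathcal R|\le(q^{C_2}\Lambda)^t$, where $C_2$ depends only on $s$ and $B$. With $C_1=C_2+1$, this contradicts $|\mathcal R|\ge(\lambda t^2)^t$.

**Step 4: The next stage.** We will use that $K$ has at most $(3t/t')^{sBt'}=q^{O(t')}$ subsets of size at most $sBt'$.

*Suppose there are more than $\Lambda^{t'}$ stacks.* Fix a realization of each. By validity $\nu+1\le B$, so the users of a realization cover a set $K'\subseteq K$ of at most $sBt'$ keys. Some $K'$ is shared by at least $(\lambda t^2/q^{O(1)})^{t'}$ stacks. These form a stage of type $(\rho,\nu+1)$, with the same pinned set and surplus $\lambda/q^{O(1)}$.

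*Suppose there are more than $(\Lambda^2/t)^{t'}$ clashes.* Fix a realization of each, as in the definition. Record the sequence of first users $(T_e)$, the sequence of first cores $(F_e)$, and the set $K'=\bigcup_eT'_e$.

The first users tile their union at cost at most $L'$. There are $q^{O(t')}$ choices for this union. By the assumption on $\lambda^*(L')$, each union has at most $(q\lambda_0t^2)^{t'}$ such tilings. Given the first users, there are at most $2^{st'}$ choices for the first cores, and $q^{O(t')}$ choices for $K'$. Hence some record is shared by at least
$$\left(\frac{\Lambda^2/t}{\lambda_0t^2q^{O(1)}}\right)^{t'}=\left(\frac{\lambda^2\,t}{\lambda_0q^{O(1)}}\right)^{t'}$$
clashes. These clashes have distinct sequences of second cores $(F'_e)$.

Let $\mathcal R'$ consist of all reorderings of these sequences. The core $F'_e$ meets $T_e$ and no other first user, so the original order can be recovered from any reordering. Reordering therefore multiplies the count by $t'!\ge(t/q^3)^{t'}$, and
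$$|\mathcal R'|\ge\left(\frac{\lambda^2\,t^2}{\lambda_0q^{O(1)}}\right)^{t'}.$$

Now add $T_1,\dots,T_{t'}$ to the pinned set. Each second core meets a newly pinned user, so its room is at most $\rho-1$. The second users give a $(1,L')$-realization inside $K'$. Thus $\mathcal R'$ is a stage of type $(\rho-1,1)$.

Since $t'\le t$ and $\lambda\le\lambda_0$, both cases give (ii) for a large enough $C_0$. None of the constants used depends on $\eta$. ∎

**Theorem 3.8 (Lower Bound).** For all constants $s\ge3$, $B\ge1$ and $\varepsilon>0$, there is an integer $C$ with the following property. Let $H=m^C$. Suppose that an efficient deterministic TFM has, for all large $m$, no small collusion and throughput at least $m^{1/(s-1)+\varepsilon}$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.

*Proof.* Set
$$J=sB^2,\qquad\eta=\frac{\varepsilon}{C_02^{J+1}},\qquad P=\lceil s/\eta\rceil,\qquad L_i=m^{si+1}V.$$
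Note that $L_0\ge\Delta$. Choose $C$ so that $H>L_{PJ}$, and fix a large $m$.

By Lemma 3.3, $\lambda^*(L_0)\ge m^\varepsilon$. Since $\lambda^*<m^s\le q^P$, some $i\in\{0,J,\dots,(P-1)J\}$ satisfies $\lambda^*(L_{i+J})\le q\lambda^*(L_i)$. Put $\lambda_0=\lambda^*(L_i)$. The tilings that attain $\lambda_0$ form a stage with no pinned users, of type $(sB,1)$, budget $L_i$ and surplus $\lambda_0$.

Apply Lemma 3.7 repeatedly. After $x\le J$ applications with outcome (ii), the budget is $L_{i+x}$ and the surplus is $\lambda_0q^{-C_0(2^x-1)}$. This surplus is at least $q^{C_0}$, because $q\le m^{2\eta}$ gives $q^{C_02^J}\le m^\varepsilon\le\lambda_0$. So the hypotheses of the lemma hold for $J$ applications.

Each application either lowers $\rho$, or keeps $\rho$ and raises $\nu$. Hence no type repeats. There are only $J$ types with $1\le\rho\le sB$ and $1\le\nu\le B$, so outcome (ii) cannot occur $J$ times.

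Outcome (i) therefore occurs, for every large $m$. It gives a circuit of size polynomial in $m$ for 3DM of order $r=m^{\Omega(1)}$. Instances of smaller order can be padded, so 3DM has polynomial-size circuits. ∎

### 3.4 A Mechanism That Meets the Bound

The mechanism colors the keys in polynomially many ways, and solves a graph matching problem for each coloring. Optimizing over bundled items is an idea of [HKMT04], and using many bundlings at once appears in [QW24].

**Theorem 3.9 (Upper Bound).** For constants $s\ge3$ and $B\ge1$, there is a deterministic polynomial-time TFM with ratio $O(m^{1-1/(s-1)})$ that is SCP with an active miner. It allows any number of users per footprint.

*Proof.* Let $\chi$ be the least power of two with $\chi^{s-1}\ge8m$. Fix a $2s$-wise independent family of colorings $[m]\to[\chi]$ of size $m^{O(s)}$. Polynomials of degree less than $2s$ over a binary field give such a family.

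Call a set of users *separated* if, under some coloring in the family, each footprint has at most two colors and no two users share a color. Separated sets are valid, and their subsets are separated. For one coloring, the separated set of highest total bid is a maximum-weight matching in a graph on the colors, where a one-colored footprint is a pendant edge. The mechanism confirms the best such set over all colorings. Confirmed users pay their bids, and nothing is burned.

Under honest behavior, every coalition containing the miner earns the maximum value of a separated set. After a deviation, payments by members and by fake bids are internal transfers, and other confirmed users pay their values. So the coalition earns the true value of the confirmed real users. They form a separated set, so the deviation gains nothing.

For the ratio, greedily split an optimal valid set into at most $sB$ sets of pairwise disjoint footprints. Let $M$ be the most valuable of them. Draw a coloring from the family. Call a footprint *aligned* if its last $s-1$ keys have the same color, which happens with probability $\chi^{-(s-2)}$.

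Condition on the colors of an aligned $T\in M$. Any other member of $M$ is aligned and shares a color with $T$ with probability at most $4\chi^{-(s-1)}\le1/(2m)$. So the aligned members that share no color with another aligned member have expected value at least $v(M)/(2\chi^{s-2})$. They form a separated set. The ratio is thus at most $2sB\chi^{s-2}=O(m^{1-1/(s-1)})$. ∎

## 4 Corollaries of the Main Theorem

In this section, $s\ge3$, $B\ge1$ and $\varepsilon>0$ are constants, and we assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

**Corollary 4.1 (The Price Does Not Depend on Coalition Size).** For every $c\ge2$, and under either miner model, deterministic polynomial-time $c$-SCP mechanisms achieve ratio $O(m^{1-1/(s-1)})$ and cannot achieve ratio $m^{1-1/(s-1)-\varepsilon}$.

*Proof.* The latter ratio gives throughput at least $m^{1/(s-1)+\varepsilon/2}$ for large $m$. Apply Theorems 3.8 and 3.9. ∎

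**Corollary 4.2 (The Collusion Is Easy to Compute).** Suppose a deterministic polynomial-time TFM has throughput at least $m^{1/(s-1)+\varepsilon}$ for all large $m$. Then, for infinitely many $m$, it has a small collusion at some profile of polynomially bounded integer values. Given that profile, a small collusion can be found in polynomial time.

*Proof.* Existence follows from Theorem 3.8. To find the collusion, try all $n^2(H+1)$ choices of $i$, $j$ and $b_i$. ∎

The lower bound also applies to other collusion notions. Recall that OCA-proofness [Rou21] asks for bidding strategies $\sigma_i(v_i)$ whose outcome always maximizes the joint utility of the miner and all users. Global-SCP [CRS24] asks this of truthful bidding.

**Corollary 4.3 (Other Collusion Notions).** No polynomial-time TFM of any of the following kinds has throughput at least $m^{1/(s-1)+\varepsilon}$ for all large $m$.

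(a) A randomized TFM that is $2$-SCP when the colluders know its coins.

(b) A deterministic TFM that is Global-SCP, or OCA-proof with deterministic strategies whose bids have polynomial length. Throughput is measured under these strategies.

(c) For $B=1$, a deterministic TFM that is $1$-SCP with an active miner, admits two users per footprint, and treats those two symmetrically when only one of them bids.

*Proof.* (a) For each $m$, fix coins that attain at least the average throughput, and apply Theorem 3.8.

(b) Hard-wire the strategies on $\{0,\dots,H\}$. Replace $a(v)$ by $a(\sigma(v))$, and let $W(v)=v\cdot a(\sigma(v))-\beta(\sigma(v))$. At values $v$, the users could instead bid $\sigma(v')$ for any $v'$. This gives (2) without the error term. They could also all bid $0$, which burns nothing, and together with $\beta\ge0$ this gives (1). The proof of Theorem 3.8 uses only (1), (2), the validity of confirmed sets, and a small circuit for $W$.

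(c) Restrict attention to profiles $v$ in which the second user of every footprint is absent. Take a user $i$ with $v_i>0$. Let $v^+$ be the profile in which her twin also has value $v_i$. As $B=1$, one of the two is unconfirmed at $v^+$. By symmetry, we may suppose it is the twin.

At $v$, the miner and the twin can add this losing bid for free, so $u_{miner}(v^+)\le u_{miner}(v)$. At $v^+$, they can drop $i$, so $u_{miner}(v^+)\ge u_{miner}(v)+u_i(v)$. Hence $u_i(v)=0$.

A user who bids her value thus always has utility $0$, and adds nothing to a coalition. So $1$-SCP rules out small collusions, and Theorem 3.8 applies. ∎

## 5 Discussion

For deterministic mechanisms, resisting the miner and two users forces essentially exact optimization. Under constant per-key caps, and assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, no efficient mechanism of this kind has a better exponent than one built from graph matchings. The threshold $s=3$ is sharp. For $s=2$, optimal block building is a weighted $b$-matching problem, so pay-as-bid is efficient, optimal and SCP.

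Secret randomness escapes the bound. The method of Lavi and Swamy [LS11] gives a lottery over valid blocks whose marginals are a fixed constant fraction of an optimal fractional solution. With pay-as-bid payments, the argument of Theorem 3.9 shows that this is SCP in expectation, provided that the colluders act before learning the coins. Together with Corollary 4.3(a), this means that hiding the coins is worth a polynomial factor in welfare.

Our result is asymptotic, and the exponent $\eta$ in the proof decreases exponentially in $sB^2$. The throughput loss occurs on a random mempool. By contrast, the collusion of Corollary 4.2 is only guaranteed at some mempool, and its guaranteed gain is an inverse-polynomial fraction of the largest bid.

### 5.1 Open questions

- *Growing capacity.* Does a polynomial loss persist when $B$ is polylogarithmic or polynomial in $m$?
- *Larger gains.* Can an efficient deterministic mechanism have a constant ratio while holding every two-user collusion to a small constant fraction of the largest bid?
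- *Few secret coins.* How many secret random bits are needed for a constant ratio?

## A Missing Proofs

### Proof of Lemma 3.4

Write $\mathrm{sh}(\mathcal R)$ for the number of shattered patterns. We use induction on $|K|$. If $K=\emptyset$, then $|\mathcal R|\le1$, and a nonempty $\mathcal R$ shatters the empty pattern.

Otherwise, fix $k\in K$. For each symbol $x$, let $\mathcal R_x$ consist of the members that send $k$ to $x$, restricted to $K\setminus\{k\}$. Suppose a pattern on $K\setminus\{k\}$ is shattered by exactly $y\ge1$ of the sets $\mathcal R_x$. Then $\mathcal R$ shatters this pattern, and also $\binom y{q+1}$ extensions of it to $k$.

We have $1+\binom y{q+1}\ge y/q$. This is clear for $y\le q$, and for $y>q$ it follows from $\binom y{q+1}\ge y-q$. Summing over patterns,
$$\mathrm{sh}(\mathcal R)\ \ge\ \frac1q\sum_x\mathrm{sh}(\mathcal R_x)\ \ge\ \frac1{q^{|K|}}\sum_x|\mathcal R_x|\ =\ \frac{|\mathcal R|}{q^{|K|}}.\qquad∎$$

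### Proof of Lemma 3.5

**A well-connected part.** We adapt the $\alpha$-maximal subgraphs of [Tom24]. Let $\alpha=1/z$, and let $\mathcal H[X]$ denote the edges contained in $X$. Choose a nonempty $X\subseteq Z$ that maximizes
$$\gamma=|\mathcal H[X]|\,/\,|X|^{1+\alpha}.$$
Since $|Z|^\alpha\le2$, we have $\gamma\ge\sqrt q/2\ge4z^2f$ for large $m$. From now on we use only edges of $\mathcal H[X]$.

By maximality, the number of edges that meet a set $U\subseteq X$ is at least
$$\gamma|X|^{1+\alpha}-\gamma|X\setminus U|^{1+\alpha}\ \ge\ \gamma|X|^\alpha|U|.\tag{4}$$
In particular, every vertex lies in at least $\gamma$ edges. As each pair lies in at most $z$ edges, $|X|\ge\gamma/z>f$.

Let $Y\subseteq X$ have size at most $f$. A vertex outside $Y$ lies in at most $fz<\gamma$ edges that meet $Y$. So some edge avoids $Y$.

Next, consider distances using only edges that avoid $Y$. Let $U$ be a ball around a vertex outside $Y$, and let $U^+$ be the ball of radius one greater. At most $fz|U|$ of the edges counted in (4) meet $Y$, and the rest lie inside $U^+$. Hence
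$$\gamma|U^+|^{1+\alpha}\ \ge\ \gamma|X|^\alpha|U|-fz|U|\ \ge\ \gamma|X|^\alpha|U|\,(1-\alpha/4).$$
If $|U^+|\le|X|/2$, this gives $|U^+|\ge2^\alpha(1-\alpha/4)|U|\ge2^{\alpha/2}|U|$. Since $|X|\le2^z$, every ball of radius $2z^2$ contains more than half of $X$. So any two vertices outside $Y$ are at distance at most $4z^2$.

**Paths.** A *path* from $x$ to $y$ is a sequence of edges in which only the first contains $x$, only the last contains $y$, and two distinct edges intersect exactly when they are consecutive. A shortest connection between distinct vertices is a path.

We build the gadget greedily. As long as at most $f$ vertices have been used, we can pick a fresh vertex or a fresh edge. We can also join any two distinct vertices by a path of at most $4z^2$ edges that avoids all other used vertices.

**Paths of even length.** To join $x$ to $y$ by a path with an even number of edges, pick a fresh edge $G$ and then a fresh vertex $w$. Choose distinct vertices $g_1,g_2,g_3\in G$, and join $w$ to them by paths $P_1,P_2,P_3$. Two of these have lengths of the same parity, say $P_1$ and $P_2$.

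Now join $x$ to $w$ by a path $Q$, and $g_1$ to $y$ by a path $Q'$. Both $Q,P_1,Q'$ and $Q,P_2,G,Q'$ are paths from $x$ to $y$, and their lengths have different parities. Keep the even one.

**The gadget.** Regard each triple of $[r]^3$ as a subset of a ground set of $3r$ elements. Pick a fresh vertex $\hat x$ for every element $x$, and a fresh distinguished edge $G_\tau$ for every triple $\tau$. For each $\tau$ and each $x\in\tau$, join $\hat x$ to a vertex of $G_\tau$ by an even path, called a *wire*. The three wires of $\tau$ end at different vertices of $G_\tau$.

The whole construction uses $O(r^3z^2)\le f$ vertices and edges, so every step is possible. The gadget consists of the wires and the distinguished edges. Let $2h$ be the total length of the wires, and set $\ell=h+r$.

A wire with $2d$ edges contains at most $d$ disjoint edges. Call it *full* if $d$ disjoint edges are selected from it. A full selection can avoid the first edge or the last edge, but not both.

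Suppose $I$ has $r$ disjoint triples. Select their distinguished edges. Fill their wires while avoiding the last edge, and fill all other wires while avoiding the first edge. This gives $h+r$ disjoint edges of $\mathcal G_I$.

Conversely, take any set of disjoint edges of $\mathcal G_I$. Call $\tau$ *good* if $G_\tau$ is selected and all three of its wires are full. These wires cannot use their last edges, so they use their first edges, and cover $\hat x$ for each $x\in\tau$. Hence the good triples are pairwise disjoint. Every other selected distinguished edge has a wire of its own that is not full. So the number of selected edges is at most $h$ plus the number of good triples. If it reaches $\ell$, then $I$ has $r$ disjoint triples. ∎
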